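# On the optimal order of direct search for multiobjective, minimax and constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** For one smooth objective in $n$ variables, the worst case complexity bound of direct search has optimal order $n^2\epsilon^{-2}$. We determine the optimal order when a step has to be good for $q$ functions at once. This covers multiobjective problems with a single incumbent, finite minimax problems, and nonlinear constraints handled by the extreme barrier. We assume that $q\ge2$ is fixed, $n>q$, the gradients are bounded and Lipschitz continuous, and the forcing function is quadratic.

A polling set that detects every point that is not $\epsilon$-stationary needs order $n\epsilon^{1-q}$ directions. This many suffice, and they can be taken from $\mathcal O(n)$ fixed subspaces of dimension $q$. The resulting bound of $\mathcal O(n^2\epsilon^{-(q+1)})$ evaluations cannot be improved by any choice of polling set. Random polling needs $\mathcal O(n\epsilon^{-(q+1)})$ evaluations in expectation.

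For multiobjective problems we show that these are the true worst case complexities of, respectively, polling lists that depend only on the step size and directions drawn in advance. For the other two problems, the first bound is attained up to a logarithm by every fixed polling set under complete polling.

**Keywords:** Direct search, worst case complexity, optimal order, cosine measure, multiobjective optimization, minimax, extreme barrier.

**AMS Subject Classification (2010):** 90C56, 90C29, 90C47, 52C17.

## 1. Introduction

We study directional direct search for three problems defined by smooth functions $f_1,\dots,f_q:\mathbb R^n\to\mathbb R$:

$$\text{(MO)}\ \ \min\,(f_1,\dots,f_q),\qquad \text{(MM)}\ \ \min\,\max_i f_i,\qquad \text{(EB)}\ \ \min f_1\ \text{ s.t. } f_2\le0,\dots,f_q\le 0 .$$

In (EB), infeasible trial points are rejected, which is the extreme barrier approach. In all three problems a useful direction must be one of descent for several functions simultaneously. Near stationarity such directions form a thin cone, and a positive spanning set (PSS) can miss it altogether.

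For $q=1$, Vicente [20] proved a worst case complexity (WCC) bound of $\mathcal O(m\kappa^{-2}\epsilon^{-2})$ evaluations, where $m$ bounds the size of the polling sets and $\kappa$ their cosine measure. Dodangeh, Vicente and Zhang [6] showed that the optimal order of $m\kappa^{-2}$ is $n^2$. Gratton et al. [10] showed that random polling saves a factor of $n$.

Much less is known for $q\geq2$. The classical remedy for thin cones is to use directions that become dense in the whole sphere [1]. For general Lipschitz functions the cost of doing so is exponential in $n$; see [15] for random polling and [5] for deterministic methods. Smoothing [8] avoids dense directions but needs access to the structure of the problem. Custódio et al. [3] obtained a bound of $\mathcal O(\epsilon^{-2})$ iterations for a min-max form of direct multisearch. They assume that, at every iterate, the best polling direction attains a fixed fraction of the stationarity measure. To our knowledge, it was not known what it costs to guarantee this.

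We show that the cost is $\Theta(n\epsilon^{1-q})$ directions, and that the optimal order of $m\kappa^{-2}$ becomes $n^2\epsilon^{1-q}$. Thus the exponent of $\epsilon$ depends on the number of functions and not on the dimension. In particular, the directions need not become dense.

The result of [6] concerns the order of an upper bound. We also prove lower bounds on the number of evaluations actually performed. For (MO), the orders are as follows.

| Polling rule | Upper bound | Lower bound |
|---|---|---|
| Ordered lists that depend only on the step size, up to a factor of 2 | $n^2\epsilon^{-(q+1)}$ | $n^2\epsilon^{-(q+1)}$ |
| Directions drawn in advance, possibly at random | $n\epsilon^{-(q+1)}$ in expectation | $n\epsilon^{-(q+1)}$ with probability at least $1/2$ |
| Any deterministic rule that sees only acceptance or rejection | $n\epsilon^{1-q}+\epsilon^{-2}\,\mathrm{poly}(n,\log\frac1\epsilon)$ | $n\epsilon^{1-q}$ |

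The last upper bound requires the forcing constant to be at least the Lipschitz constant of the gradients. The first two upper bounds and the last lower bound also hold for (MM) and (EB). For these two problems we prove the first lower bound only up to a logarithm, and only for a fixed set under complete polling.

Section 2 describes the method, and Section 3 bounds its WCC in terms of a generalized cosine measure. The optimal order is established in Section 4. Section 5 contains the lower bounds on evaluations, and Section 6 has some remarks.

Throughout, $q\ge2$, $n>q$ and $0<\epsilon\le1/2$. The symbols $c_q$ and $C_q$ denote positive constants that depend only on $q$ and may change from line to line.

## 2. A class of direct-search methods

Let $F=\max_i f_i$ for (MM), and $F=f_1$ for the other two problems. Fix $\mathcal C>0$. A trial point $x+s$ is *accepted* at $x$ if

- for (MO): $f_i(x+s)<f_i(x)-\mathcal C\|s\|^2$ for every $i$;
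- for (MM): $F(x+s)<F(x)-\mathcal C\|s\|^2$;
- for (EB): $x+s$ is feasible and $f_1(x+s)<f_1(x)-\mathcal C\|s\|^2$.

Each trial point counts as one evaluation.

**Algorithm 2.1 (Direct search for several functions).**

**Initialization.** Choose $x_0$ (feasible, for (EB)), $\alpha_0>0$ and $0<\beta<1<\gamma$.

**For** $k=0,1,2,\dots$

1. **Poll step:** Choose a finite ordered set $D_k$ of unit vectors. Test the points $x_k+\alpha_kd$, $d\in D_k$, in order. One may stop at the first accepted point (opportunistic polling) or test them all (complete polling).
2. **Update:** If some point was accepted, take an accepted point as $x_{k+1}$ and set $\alpha_{k+1}=\gamma\alpha_k$. Otherwise set $x_{k+1}=x_k$ and $\alpha_{k+1}=\beta\alpha_k$.

There is no search step. To treat the three problems together, we define slacks $\sigma_i(x)\geq0$:

- for (MO), $\sigma_i=0$;
- for (MM), $\sigma_i=F-f_i$;
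- for (EB), $\sigma_1=0$ and $\sigma_i=-f_i$ for $i\ge2$.

In each case an accepted step lowers $F$ by at least $\mathcal C\|s\|^2$, and $x+s$ is accepted whenever

$$f_i(x+s)<f_i(x)+\sigma_i(x)-\mathcal C\|s\|^2\quad\text{for all } i. \tag{1}$$

For a finite family $V$ of vectors, put $\mu(V)=\operatorname{dist}(0,\operatorname{conv}V)$. If $\mu(V)>0$, then
$$\mu(V)=\max_{\|u\|=1}\min_{v\in V}v^\top u,$$
and the maximizer lies in the span of $V$. We call $x$ *$\epsilon$-stationary* if

$$\mu\big(\{\nabla f_i(x):\sigma_i(x)\le\epsilon\}\big)<\epsilon .$$

For (MO) this is the usual approximate Pareto criticality [7]. For (MM) it is approximate Clarke stationarity, and for (EB) it is an approximate Fritz John condition.

Let $k_\epsilon$ be the index of the first $\epsilon$-stationary iterate. Let $k_\epsilon^f$ be the number of evaluations spent to reach it.

## 3. Worst case complexity of direct search

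**Assumption 3.1.** *Each $f_i$ has a $\nu$-Lipschitz gradient with $\|\nabla f_i\|\le1$ on $\mathbb R^n$, and $F\geq F_{\inf}>-\infty$.*

Any other bound on the gradients can be reduced to $1$ by scaling.

Let $\mathcal V(q,\epsilon)$ consist of the families $V$ of $q$ vectors in the unit ball, repetitions allowed, with $\mu(V)\ge\epsilon$. For a finite set $D$ of unit vectors, define

$$\operatorname{cm}_{q,\epsilon}(D)=\frac1\epsilon\ \min_{V\in\mathcal V(q,\epsilon)}\ \max_{d\in D}\ \min_{v\in V}\ v^\top d .$$

This number is at most $1$. For one function and a PSS, the same formula gives the cosine measure $\operatorname{cm}(D)$ of [14].

The next theorem adapts the arguments of [20, 10]. Define $p_0\in(0,1)$ by
$$p_0\log\gamma+(1-p_0)\log\beta=\tfrac12\log\gamma .$$

**Theorem 3.1.** *Let Assumption 3.1 hold and let $0<\kappa\le1$. Suppose that whenever $\alpha_k\le\kappa\epsilon$, each $V\in\mathcal V(q,\epsilon)$ satisfies*

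$$\max_{d\in D_k}\min_{v\in V}v^\top d\ge\kappa\epsilon \tag{2}$$

*with probability at least $p_0$, conditionally on the past. Then $\mathbb E\,k_\epsilon\le c_1\kappa^{-2}\epsilon^{-2}$.*

*If $\operatorname{cm}_{q,\epsilon}(D_k)\ge\kappa$ whenever $\alpha_k\le\kappa\epsilon$, then $k_\epsilon\le c_1\kappa^{-2}\epsilon^{-2}$, and $\alpha_k\ge c_2\kappa\epsilon$ for $k\le k_\epsilon$.*

*The positive constants $c_1,c_2$ depend only on $F(x_0)-F_{\inf}$, $\nu$, $\alpha_0$, $\beta$, $\gamma$ and $\mathcal C$.*

*Proof.* Put $\hat\alpha=\kappa\epsilon/(1+\mathcal C+\nu)$. Suppose that $k<k_\epsilon$ and $\alpha=\alpha_k\le\hat\alpha$. Let $V$ consist of the vectors $-\nabla f_i(x_k)$ with $\sigma_i(x_k)\le\epsilon$, and suppose that $d$ realizes (2). If $\sigma_i(x_k)\le\epsilon$, then

$$f_i(x_k+\alpha d)-f_i(x_k)\le-\kappa\epsilon\alpha+\tfrac\nu2\alpha^2<-\mathcal C\alpha^2 .$$

For the other indices,
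$$f_i(x_k+\alpha d)-f_i(x_k)+\mathcal C\alpha^2\le(1+\mathcal C)\alpha\le\epsilon<\sigma_i(x_k).$$
So (1) holds, and the iteration is successful.

Let $\bar\alpha=\beta\hat\alpha$ and

$$\Psi_k=\frac{2\gamma^2\log\gamma}{\mathcal C\bar\alpha^2}\,\big(F(x_k)-F_{\inf}\big)+\Big|\log\frac{\alpha_k}{\bar\alpha}\Big|\ \ge 0.$$

A successful iteration lowers $\Psi_k$ by at least $\log\gamma$. Indeed, if $\alpha_k\le\bar\alpha/\gamma$, the second term drops by $\log\gamma$. Otherwise the first term drops by at least $2\log\gamma$, and the second grows by at most $\log\gamma$.

An unsuccessful iteration lowers $\Psi_k$ by $\log(1/\beta)$ if $\alpha_k>\hat\alpha$. Otherwise it raises $\Psi_k$ by at most that amount.

Hence, for $k<k_\epsilon$, the conditional expected decrease of $\Psi_k$ is at least $\delta=\min\{\frac12\log\gamma,\log(1/\beta)\}$. This gives $\mathbb E\,k_\epsilon\le\Psi_0/\delta\le c_1\kappa^{-2}\epsilon^{-2}$.

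In the second case every iteration before $k_\epsilon$ lowers $\Psi_k$ by at least $\delta$. Moreover, the step size never falls below $\min\{\alpha_0,\bar\alpha\}$. ∎

**Corollary 3.1.** *Under Assumption 3.1, if $|D_k|\le m$ and $\operatorname{cm}_{q,\epsilon}(D_k)\ge\kappa>0$ for all $k$, then*

$$k_\epsilon^f\le c_1\,m\,\kappa^{-2}\epsilon^{-2}. \tag{3}$$

## 4. The optimal order of the worst case complexity

The bound (3) has the same form as for one function, but the familiar polling sets no longer work. Take the two vectors
$$\tfrac12\big(\pm(1,-1,0,\dots,0)+\eta\,(1,1,0,\dots,0)\big),\qquad 0<\eta<1.$$
Their convex hull misses the origin. Yet no coordinate direction, of either sign, has a positive inner product with both. At the other extreme, an $\epsilon$-net of the whole sphere has order $\epsilon^{1-n}$ elements.

Put $\kappa_*=1/(96q^2\sqrt n)$.

**Theorem 4.1.**

1. *Every finite set $D$ of unit vectors with $\operatorname{cm}_{q,\epsilon}(D)>0$ satisfies*
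$$|D|\ge c_q\,n\,\epsilon^{1-q}\qquad\text{and}\qquad\frac{|D|}{\operatorname{cm}_{q,\epsilon}(D)^2}\ge c_q\,n^2\epsilon^{1-q}.$$
2. *There are sets $D^*(\epsilon)$ with $|D^*(\epsilon)|\le C_q\,n\,\epsilon^{1-q}$ and $\operatorname{cm}_{q,\epsilon'}(D^*(\epsilon))\ge\kappa_*$ for all $\epsilon'\in[\epsilon,1/2]$. They lie in a union of at most $C_qn$ subspaces of dimension at most $q$, and this union does not depend on $\epsilon$.*

We begin with the construction. Polling in a random subspace that is aligned with one given gradient was studied in [17]. Here we need a single short list of subspaces that serves every possible span of $q$ gradients. Put $a=1/(16q^{3/2})$.

**Lemma 4.1.** *There are $N\le C_qn$ matrices $A_1,\dots,A_N\in\mathbb R^{n\times q}$ with the following property. For every $W\in\mathbb R^{n\times q}$ with orthonormal columns, there is a $j$ such that $\|A_j\|\le3\sqrt{nq}$ and all singular values of $W^\top A_j$ lie in $[a,4q]$.*

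*Proof.* Take independent standard Gaussian matrices $A_j$, and fix $W$. Then $B=W^\top A_j$ is a $q\times q$ standard Gaussian matrix.

The distance from a column of $B$ to the span of the other columns is the absolute value of a standard normal variable. So all $q$ distances exceed $1/(8q)$, except with probability at most $1/10$. The rows of $B^{-1}$ have the reciprocal norms, so in that case $\|B^{-1}\|\le 8q^{3/2}=1/(2a)$.

By Markov's inequality, each of the bounds $\|B\|_F\le3q$ and $\|A_j\|_F\le3\sqrt{nq}$ fails with probability at most $1/9$. Call $j$ *good for $W$* if all three bounds hold. This has probability at least $2/3$. By Hoeffding's inequality, at least $N/2$ indices are good, except with probability $\exp(-N/18)$.

Let $\eta=a/(6\sqrt q)$. The set of all $W$ has an $\eta$-net in the Frobenius norm with at most $(1+2\sqrt q/\eta)^{nq}$ elements. For $N\geq n$, the matrix $A=[A_1\cdots A_N]$ satisfies $\|A\|\le3\sqrt{Nq}$, except with probability $\exp(-Nq/2)$ [4, Theorem II.13]. So for a suitable $N\le C_qn$, there is an outcome in which this norm bound holds and every net point has at least $N/2$ good indices.

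Given $W$, take $W'$ in the net within distance $\eta$. Then

$$\sum_j\|(W-W')^\top A_j\|_F^2\le\eta^2\|A\|^2\le Na^2/4 .$$

At most $N/4$ terms of the sum exceed $a^2$. Hence some $j$ that is good for $W'$ has $\|(W-W')^\top A_j\|\le a$. This $j$ has the required properties. ∎

*Proof of Theorem 4.1, part 2.* Let $\mathcal N$ be an $(a\epsilon/(8q))$-net of the sphere $\mathbb S^{q-1}$ with $|\mathcal N|\le C_q\epsilon^{1-q}$. Set

$$D^*(\epsilon)=\{A_jz/\|A_jz\|:\ 1\le j\le N,\ z\in\mathcal N,\ A_jz\ne0\}.$$

Let $V\in\mathcal V(q,\epsilon')$. Choose $W$ whose range contains $V$, and a unit vector $u$ in that range with $v^\top u\ge\epsilon'$ for all $v\in V$. Take $j$ from Lemma 4.1 and put $B=W^\top A_j$.

There is a unit vector $z_0$ with $Bz_0=tW^\top u$ and $t\ge a$. If $z\in\mathcal N$ is closest to $z_0$, then every $v\in V$ satisfies

$$v^\top A_jz=(W^\top v)^\top Bz\ \ge\ a\epsilon'-4q\cdot\frac{a\epsilon}{8q}\ \ge\ \frac{a\epsilon'}2 .$$

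Dividing by $\|A_jz\|\le3\sqrt{nq}$ gives the claim. ∎

For the lower bound we use simplicial cones. Let $r=q-1$, and let $z_1,\dots,z_q$ be the unit vertices of a regular simplex centered at the origin of $\mathbb R^r$. Given a matrix $[H\ e]\in\mathbb R^{n\times q}$ with orthonormal columns, put

$$v_i=\epsilon e+\tfrac12Hz_i,\qquad i=1,\dots,q. \tag{4}$$

These vectors lie in the unit ball, their mean is $\epsilon e$, and $\mu(\{v_i\})=\epsilon$. The simplex has inradius $1/r$, so $\min_iz_i^\top y\le-\|y\|/r$ for all $y$. Therefore

$$\min_iv_i^\top d\ge0\quad\Longrightarrow\quad\|H^\top d\|\le2r\epsilon\,e^\top d . \tag{5}$$

We first choose $H$ at random, so that few directions come close to the cone. We then choose $e$ to defeat those few. The second step uses Šidák's inequality in the manner of Gluskin [9]; see also [2]. Put $K=4\sqrt q$.

**Lemma 4.2.** *There is a constant $\lambda_q>0$ such that the following holds with $M=\lambda_q\,n\,\epsilon^{1-q}$. Let $(d_j)$ be a finite or countable family of unit vectors, and let $t_j\ge0$ satisfy $\sum_j\exp(-t_j^2/4)\le M$. Then there are vectors of the form (4) such that, for every $j$,*

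$$\min_iv_i^\top d_j\ge0\quad\Longrightarrow\quad0<e^\top d_j\le Kt_j/\sqrt n .$$

*In particular, $\min_iv_i^\top d_j<0$ whenever $t_j=0$.*

*Proof.* Choose $H$ uniformly at random. For a unit vector $d$, the vector $H^\top d$ is distributed as $r$ coordinates of a uniform point of $\mathbb S^{n-1}$. Since $n\ge r+2$, its density is at most

$$\frac{\Gamma(n/2)}{\pi^{r/2}\,\Gamma((n-r)/2)}\le\Big(\frac n{2\pi}\Big)^{r/2}.$$

It follows that $\mathbb P(\|H^\top d\|\le t/\sqrt n)\le t^r$. Thus the variables

$$\rho_j=\frac{\sqrt n\,\|H^\top d_j\|}{2qK\epsilon}$$

are almost surely positive, and $\mathbb P(\rho_j\le t)\le(2qK\epsilon t)^r$.

Let $\xi$ be standard normal and put $\psi(t)=-\log\mathbb P(|\xi|\le t)$. Then
$$0\le-\psi'(t)\le \frac{2\exp(-t^2/2)}{\min\{t,1\}}.$$
Since $r\ge1$, there is a constant $B_q$ such that

$$\mathbb E\,\psi(\max\{\rho_j,t_j\})=\int_{t_j}^\infty\mathbb P(\rho_j\le t)\,(-\psi'(t))\,dt\ \le\ B_q\,\epsilon^{r}\exp(-t_j^2/4).$$

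Put $\lambda_q=1/(2qB_q)$ and $n'=n-r\ge n/q$. We can then fix $H$ such that all $\rho_j$ are positive and
$$\sum_j\psi(\max\{\rho_j,t_j\})\le n'/2 .$$

Let $g$ be a standard Gaussian vector in the $n'$-dimensional space $\ker H^\top$. Šidák's inequality [19] states that, for a centered Gaussian vector, the probability of an intersection of symmetric slabs is at least the product of their probabilities. Each $g^\top d_j$ has variance at most $1$, so

$$\mathbb P\big(|g^\top d_j|\le\max\{\rho_j,t_j\}\text{ for all }j\big)\ge\exp(-n'/2).$$

On the other hand, the Chernoff bound gives
$$\mathbb P\big(\|g\|\le\sqrt{n'}/4\big)\le\big(\tfrac14\exp\tfrac12\big)^{n'}<\exp(-n'/2).$$
So some $g$ lies in all the slabs and has $\|g\|\geq\sqrt n/K$. Take $e=g/\|g\|$.

Suppose that $\min_iv_i^\top d_j\ge0$. By (5) and $\rho_j>0$, we have
$$0<e^\top d_j\le K|g^\top d_j|/\sqrt n.$$
Using (5) again, $\rho_j\le(r/q)|g^\top d_j|<|g^\top d_j|$. The slab condition then forces $|g^\top d_j|\le t_j$, which completes the proof. ∎

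*Proof of Theorem 4.1, part 1.* If $|D|\le M$, Lemma 4.2 with all $t_j=0$ gives $\operatorname{cm}_{q,\epsilon}(D)<0$. Hence $|D|>M$.

Now apply the lemma with $t_j=2\sqrt{\log(|D|/M)}$. Since $\min_iv_i^\top d\le\epsilon e^\top d$, we obtain

$$\operatorname{cm}_{q,\epsilon}(D)\le2K\sqrt{n^{-1}\log(|D|/M)}. \tag{6}$$

As $\log x\le x$, it follows that $|D|/\operatorname{cm}_{q,\epsilon}(D)^2\ge nM/(4K^2)$. ∎

Inequality (6) is the analogue of the sphere covering bound in [6, Lemma 4.3], with $M$ in the place of $n$ inside the logarithm.

We can now state the optimal order of (3). The *level* of a step size $\alpha$ is the integer $\ell$ with $2^\ell\le\alpha<2^{\ell+1}$.

**Theorem 4.2.** *Consider any of (MO), (MM), (EB) under Assumption 3.1.*

1. *For every choice of polling sets in Corollary 3.1, $m\kappa^{-2}\epsilon^{-2}\ge c_q\,n^2\epsilon^{-(q+1)}$.*
2. *The choice $D_k=D^*(\epsilon)$ gives $k_\epsilon^f=\mathcal O(n^2\epsilon^{-(q+1)})$. So does the choice $D_k=D^*(\min\{1/2,\,2^\ell/\kappa_*\})$, where $\ell$ is the level of $\alpha_k$. The latter requires no knowledge of $\epsilon$ or $\nu$.*
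3. *If $D_k$ consists of $\lceil C\epsilon^{1-q}\rceil$ independent uniform directions, with $C=C(q,\beta,\gamma)$ large enough, then $\mathbb E\,k^f_\epsilon=\mathcal O(n\epsilon^{-(q+1)})$.*

*The implied constants depend only on $q$ and on the quantities listed in Theorem 3.1.*

*Proof.* Part 1 and the first claim of part 2 follow from Theorem 4.1 and (3).

For the second claim, note that $\alpha_k\le\kappa_*\epsilon$ implies $2^\ell/\kappa_*\le\epsilon$, and hence $\operatorname{cm}_{q,\epsilon}(D_k)\ge\kappa_*$. Theorem 3.1 gives $k_\epsilon=\mathcal O(n\epsilon^{-2})$. It also gives $2^\ell/\kappa_*\ge c_2\epsilon/2$ for $k\le k_\epsilon$, so that $|D_k|=\mathcal O(n\epsilon^{1-q})$.

For part 3, fix $V\in\mathcal V(q,\epsilon)$ and a $q$-dimensional subspace $E\supseteq V$. Let $u\in E$ be a unit vector with $v^\top u\ge\epsilon$ on $V$. Write a standard Gaussian vector as $g=\xi u+g'+g''$, with $g'\in E\cap u^\perp$ and $g''\in E^\perp$. The event

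$$1\le\xi\le2,\qquad\|g'\|\le\epsilon/2,\qquad\|g''\|^2\le2n$$

has probability at least $c_q\epsilon^{q-1}$. On this event $v^\top g\ge\epsilon/2$ for all $v\in V$, and $\|g\|\le3\sqrt n$. So for large $C$, condition (2) holds with $\kappa=1/(6\sqrt n)$ and probability at least $p_0$. Theorem 3.1 completes the proof. ∎

## 5. Lower bounds on the number of evaluations

Let $\phi$ be the convex function with $\phi(0)=0$ and
$$\phi'(t)=-\min\{1,\max\{2-t,0\}\}.$$
Thus $\phi(t)=-t$ for $t\le1$, and $\phi\ge-3/2$. With $v_i$ as in (4), consider the instance

$$f_i(x)=\phi(v_i^\top x),\qquad x_0=0. \tag{7}$$

All instances in this section are convex. They satisfy Assumption 3.1 with $\nu=1$ and $F(x_0)-F_{\inf}\le3/2$.

**Theorem 5.1.** *Apply Algorithm 2.1 to (MO), with opportunistic or complete polling.*

1. *Suppose that the ordered set $D_k$ depends only on the level of $\alpha_k$. Then $k^f_\epsilon\ge c_q\,\mathcal C\,n^2\epsilon^{-(q+1)}$ on some instance (7).*
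2. *Suppose that the $j$-th trial point of the run uses the direction $d_j$, where $(d_j)$ is a deterministic or random sequence chosen independently of the instance. Then, on some instance (7), $k^f_\epsilon\ge c_q\,\mathcal C\,n\,\epsilon^{-(q+1)}$ with probability at least $1/2$.*

Part 1 covers both rules in part 2 of Theorem 4.2. Part 2 covers independent random directions, and also polling that cycles through a fixed list without restarting.

We measure progress by $Y_k=\epsilon e^\top x_k$.

**Lemma 5.1.** *Consider (MO) with the instance (7). Until $Y_k$ first exceeds $1/q$, the iterate $x_k$ is not $\epsilon$-stationary, and every accepted point $x_k+\alpha d$ satisfies*

$$\mathcal C\alpha<\min_iv_i^\top d\le\epsilon e^\top d. \tag{8}$$

*Proof.* Suppose inductively that $v_i^\top x_k\ge0$ for all $i$. These numbers sum to $qY_k\le1$, so $\nabla f_i(x_k)=-v_i$. Hence $x_k$ is not $\epsilon$-stationary.

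By convexity, $f_i(x_k+\alpha d)\ge f_i(x_k)-\alpha v_i^\top d$. So acceptance implies (8), which also continues the induction. ∎

*Proof of Theorem 5.1.* For part 1, let $d_{\ell,j}$ be the $j$-th direction of the list used at level $\ell\in\mathbb Z$. Put

$$\alpha_*=\frac{\epsilon}{\sqrt n},\qquad\omega_\ell=\frac{2^\ell}{\alpha_*},\qquad t_{\ell,j}=\max\Big\{\frac{\mathcal C\omega_\ell}K,\ \frac{4\pi Kj}{\mathcal CM\omega_\ell}\Big\}.$$

The square of a maximum of two numbers is at least the mean of their squares. Comparing the sum over $j$ with an integral therefore gives

$$\sum_{\ell,j}\exp(-t_{\ell,j}^2/4)\le\frac{\sqrt{2\pi}\,\mathcal CM}{4\pi K}\sum_\ell\omega_\ell\exp\Big(-\frac{\mathcal C^2\omega_\ell^2}{8K^2}\Big).$$

The intervals $[\omega_\ell/2,\omega_\ell]$ tile $(0,\infty)$. So the last sum is at most
$$2\int_0^\infty\exp\Big(-\frac{\mathcal C^2\omega^2}{8K^2}\Big)\,d\omega=\frac{2\sqrt{2\pi}K}{\mathcal C}.$$
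The total is at most $M$, and Lemma 4.2 applies to all the lists simultaneously. We use the vectors it provides in (7).

Suppose that an iteration covered by Lemma 5.1 moves along $d=d_{\ell,j}$ with step size $\alpha$. By (8) and Lemma 4.2,

$$\mathcal C\omega_\ell\alpha_*\le\mathcal C\alpha<\epsilon e^\top d\le K\alpha_*t_{\ell,j}.$$

So $t_{\ell,j}$ equals the second term in its definition. The iteration raises $Y_k$ by

$$\alpha\,\epsilon e^\top d\ \le\ 2\omega_\ell\alpha_*\cdot K\alpha_*t_{\ell,j}\ =\ \frac{8\pi K^2\epsilon^2}{\mathcal CnM}\,j,$$

and it costs at least $j$ evaluations. Since $Y_k$ must exceed $1/q$, we conclude that
$$k^f_\epsilon\ge\frac{\mathcal CnM}{8\pi qK^2\epsilon^2}.$$

For part 2, choose $[H\ e]$ uniformly at random. By (5) and (8), a trial along $d$ raises $Y_k$ by at most

$$X(d)=\mathcal C^{-1}\epsilon^2(e^\top d)^2\,\mathbf 1\{\|H^\top d\|\le2r\epsilon\,e^\top d\},$$

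whatever the step size. This function is homogeneous of degree two in $d$. Let $\xi\in\mathbb R$ and $g'\in\mathbb R^r$ be independent standard Gaussians. Passing to Gaussian coordinates gives

$$\mathbb E\,X(d)=\frac{\epsilon^2}{\mathcal Cn}\,\mathbb E\big[\xi^2\,\mathbf 1\{\|g'\|\le2r\epsilon\xi\}\big]\le\frac{C_q\,\epsilon^{q+1}}{\mathcal Cn}.$$

Let $N=\lfloor\mathcal Cn/(2qC_q\epsilon^{q+1})\rfloor$. By Markov's inequality, $\sum_{j\le N}X(d_j)\le1/q$ with probability at least $1/2$. By Fubini's theorem, the same is true for some fixed $[H\ e]$. On that event $k^f_\epsilon\geq N+1$. ∎

For (MM) and (EB), the iterates can accumulate slack, and the argument above does not apply. We obtain the following weaker statement.

**Theorem 5.2.** *Apply Algorithm 2.1 to (MM) or (EB), with a fixed set $D$ and complete polling. On some instance,*

$$k^f_\epsilon\ge c_q\,\mathcal C\,\frac{n^2\epsilon^{-(q+1)}}{\log(1/\epsilon)}.$$

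*Proof.* If $|D|\le M$, use (7) with the vectors given by Lemma 4.2 for $t_j=0$. All functions and all slacks vanish at $x_0$, so $x_0$ is not $\epsilon$-stationary. Some $f_i$ is positive at each trial point, so the method never moves.

If $|D|>M$, choose a unit vector $e$ with $\max_{d\in D}e^\top d=\kappa=\operatorname{cm}(D)$. Take $f_1(x)=\phi(\epsilon e^\top x)$, $f_i\equiv-3$ for $i\ge2$, and $x_0=0$. Stationarity requires $\epsilon e^\top x_k>1$.

If $\kappa\le0$, the method never moves. Otherwise $D$ is a PSS and, as in (8), each iteration raises $\epsilon e^\top x_k$ by at most $\kappa^2\epsilon^2/\mathcal C$. Hence $k_\epsilon^f\ge\mathcal C|D|\kappa^{-2}\epsilon^{-2}$.

By [6, Lemma 4.3], $\kappa^2\le\zeta^2n^{-1}\log(|D|/n)$ for a universal constant $\zeta$. Finally, $x=|D|/n$ exceeds $\max\{1,\lambda_q\epsilon^{1-q}\}$, so $x/\log x\ge c_q\epsilon^{1-q}/\log(1/\epsilon)$. ∎

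Some restriction on the polling rule is necessary in Theorem 5.1. A method with memory can follow the cone once it has found it, in the spirit of the pattern move of Hooke and Jeeves [12].

Call a deterministic method *test-based* if it chooses trial points freely, learns only whether they are accepted at the current iterate, and may either stay or move to an accepted point.

**Theorem 5.3.**

1. *For each of the three problems, every test-based method has $k^f_\epsilon>\lambda_q\,n\,\epsilon^{1-q}$ on some instance (7).*
2. *For (MO) under Assumption 3.1 with $\nu\le\mathcal C$, there is a test-based method with*
$$k^f_\epsilon\le C_q\,n\,\epsilon^{1-q}+\epsilon^{-2}P(n,\log(1/\epsilon)).$$
*Here $P$ is a polynomial of universal degree, with coefficients depending on $q$, $\mathcal C$ and $F(x_0)-F_{\inf}$.*

For $q\ge4$ and $\mathcal C\geq1$, the two bounds have the same order once $\epsilon$ is polynomially small in $n$.

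*Proof.* For part 1, list the first $\lfloor M\rfloor$ directions that the method tries when every trial point is rejected. Apply Lemma 4.2 to them with $t_j=0$. On the resulting instance (7), these trial points are indeed all rejected.

For part 2, put
$$h_i^x(s)=f_i(x+s)-f_i(x)+\mathcal C\|s\|^2 .$$
These functions are convex, and

$$\tfrac12\mathcal C\|s\|^2\le h_i^x(s)-\nabla f_i(x)^\top s\le\tfrac32\mathcal C\|s\|^2. \tag{9}$$

So the set $S(x)=\{s:\max_ih_i^x(s)<0\}$ of accepted steps is convex, and it lies in the ball of radius $2/\mathcal C$. If $x$ is not $\epsilon$-stationary, (9) shows that $S(x)$ contains a step of length $\epsilon/(2\mathcal C)$.

Put $\theta_0=\kappa_*\epsilon/(2\mathcal C)$. The method first tests the steps $\theta_0d$ with $d\in D^*(\epsilon)$. By (9), one of them is accepted unless $x_0$ is $\epsilon$-stationary.

Now suppose that the method knows a step $s\in S(x)$ of length $\theta\ge\theta_0$. It moves to $x'=x+s/8$, which is accepted by convexity. By (9) and the Lipschitz condition,

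$$\nabla f_i(x')^\top s\le-\tfrac38\mathcal C\theta^2,\qquad\text{and hence}\qquad h_i^{x'}(s/8)\le-\tfrac3{128}\mathcal C\theta^2 .$$

The functions $h_i^{x'}$ are $5$-Lipschitz on the ball of radius $2/\mathcal C$. Therefore $S(x')$ contains the ball of radius $\mathcal C\theta^2/256$ centered at $s/8$.

The acceptance test is a membership oracle for $S(x')$. Given such an oracle, an inner ball and an outer ball, one can approximately maximize a linear function over a convex set [11, Section 4.3]. The number of oracle calls is polynomial in $n$ and in the logarithms of the radii and the accuracy. A small shift toward the center of the inner ball makes the output belong to the set.

We apply this to the $2n$ signed coordinate functions. Unless $x'$ is $\epsilon$-stationary, it yields $s'\in S(x')$ with
$$\|s'\|\ge\frac{\epsilon}{4\mathcal C\sqrt n}\ge\theta_0,$$
so the procedure can be repeated. Each round lowers $F$ by at least $\mathcal C\theta_0^2/64$, so there are $\mathcal O(n\epsilon^{-2})$ rounds. ∎

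## 6. Final remarks

The proofs of parts 2 and 3 of Theorem 4.2 use $q$ only as a bound on the dimension of the span of the gradients with slack at most $\epsilon$. They therefore apply to any number of pieces or constraints, provided that at most $q$ functions are nearly active at each iterate. Our lower bounds concern methods with a single incumbent. They do not cover methods that keep a list of nondominated points or build models from function values.

For one function, the geometry behind the optimal order is sphere covering, and the question about $2n$ caps recalled in [6] has since been settled by Ivanov [13]. For two functions it is *spherical dispersion*, and our results determine its order.

**Corollary 6.1.** *Let $n\ge3$ and $0<\delta\le1/8$. Consider the least number of points of $\mathbb S^{n-1}$ that meet every intersection of two open hemispheres of normalized measure at least $\delta$. This number lies between two universal positive multiples of $n/\delta$.*

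*Proof.* For unit normals $v_1,v_2$, the intersection has measure $\pi^{-1}\arcsin\mu(\{v_1,v_2\})$. So the set $D^*(2\delta)$, with $q=2$, gives the upper bound.

For the lower bound, use Lemma 4.2 with $q=2$, $\epsilon=4\delta$ and $t_j=0$. Normalizing the vectors (4) keeps $\mu\geq\epsilon$, so the intersection that is missed has measure at least $\epsilon/\pi>\delta$. ∎

The upper bound obtained from independent random points by Prochno and Rudolf [16] carries an extra factor $\log(1/\delta)$. The problem goes back to Rote and Tichy [18].

Several questions remain open. We have not determined the best dependence of the constants on $q$, and the matrices in Lemma 4.1 are not explicit. We also do not know whether Theorem 5.1 holds in full for (MM) and (EB).
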